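# Steer-to-Erase: When Learned Steering Destroys the Signal of LLM-Generated Text

Claude

*Autonomous unpublished manuscript*

## Abstract

Steer-to-Detect (S2D) detects machine-generated text by learning a steering vector for a frozen Transformer, using moving averages of the two class representations as prototypes. Its existing guarantees do not say whether this training helps. We show that the answer depends on a balance condition. For balanced classes under the von Mises–Fisher model, training is a time-changed gradient flow along which the entire ROC curve improves. For any nonzero imbalance, any RMSNorm Transformer, and any bounded data with distinct pooled class means, every sufficiently large initialization converges to a point where the two prototypes coincide. From the standard zero initialization, under nondegeneracy conditions, training reduces a linear class signal of size $\varepsilon$ to time-averaged size $O(\varepsilon^2)$. It can thereby turn a perfect detector into a representation on which every test is close to chance. For last-layer steering we find the exact threshold, and we show that unequal class dispersions cause collapse even when class sizes are equal.

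## 1 Introduction

Hidden states of large language models (LLMs) carry information about whether a text is machine-generated, but this signal can be weak. Liang and Li [1] propose to amplify it. Their method, S2D, adds one trainable vector to every token of an intermediate layer and trains it with a softmax loss. The loss is evaluated against two class prototypes, which are updated by exponential moving averages (EMA) and held fixed during backpropagation.

The power guarantee in [1] compares the detector with an oracle that uses the same steering vector. It therefore leaves open whether the learned vector is better than no steering. There is a reason for doubt that is specific to steering. The loss pushes the classes in opposite directions, while a shared vector moves two nearby classes almost together. Unless the two pushes cancel, the update is dominated by a common motion unrelated to separation. This leads to our question: ***Can the training of a steering vector erase the signal that it is meant to amplify?***

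**Our Contributions.** We show that it can, for Transformers of arbitrary depth and width. The update splits into a gradient of the class separation and a common motion, up to a quadratic remainder. The common motion vanishes when the product of class frequency and mean resultant length is the same for both classes. In that case nondegenerate collapse is repelling. In the balanced model of [1], power improves monotonically at every level (Theorem 3.2).

Without balance, collapse attracts all sufficiently large initializations, with no model for the data (Theorem 3.3). Our main result, Theorem 3.4, treats the zero initialization and shows that training moves the observer to a point where it is nearly blind to the class direction. No other classifier can then recover the signal from the steered representation (Corollary 3.5). Section 4 gives a sharp threshold and an example with equal class sizes.

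### 1.1 Related Works

**Steering for Detection.** Park et al. [2] trained steering vectors against spherical prototypes to detect hallucinations, using the prototype update of [3]. The gradient analysis in [1] assumes balanced classes and a temperature matched to the concentration, and leaves a residual of unknown sign. Theorem 3.2(ii) has no residual and holds at every temperature. Taimeskhanov et al. [4] identify the output of a Transformer in the limit of strong steering. Lemma A.2 refines their observation to an expansion with derivatives. Our signal model follows the linear representation hypothesis [5].

**Stop-Gradient Dynamics.** In self-supervised learning, stop-gradient and EMA updates are studied as protections against collapse [6]. Ponce et al. [7] show that they generally optimize no objective, yet avoid collapse. In our setting the stop-gradient causes the collapse (Remark 3.6), and the analysis is global for nonlinear networks.

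**Collapse under Imbalance.** Minority collapse [8] and its thresholds [9, 10] concern minimizers of constrained or regularized models with free features. The collapse below is a property of the algorithm, needs no regularization, and occurs at arbitrarily small imbalance. Mildenberger et al. [11] observe binary collapse for supervised contrastive learning under heavy imbalance, and support it with a bound on gradient size. It is classical that the majority class can dominate the early gradient [12]. We determine where this domination leads over an infinite horizon, and what it does to detection power.

## 2 The Steering Flow

**Problem Formulation.** Class $c=0$ is human-written text and class $c=1$ is LLM-generated text. Their training frequencies are $\pi_0,\pi_1>0$, with $\pi_0+\pi_1=1$ and imbalance $\delta=\pi_1-\pi_0$. The class expectations $\mathbb E_c$ may be population or empirical averages. Matrices and higher derivatives carry operator norms.

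### 2.1 Representation Extraction and Steering

A text of $n$ tokens has hidden state $H\in\mathbb R^{nd}$ at the injection layer, where $d\ge2$. Let $Uv=(v,\dots,v)$. The rest of the observer computes
$$X_0=H+Uv,\qquad X_{\ell+1}=X_\ell+\Phi_\ell(N(X_\ell)),\qquad 0\le \ell<L.$$
Here $N$ applies the RMSNorm map $x\mapsto x/\sqrt{\|x\|^2/d+\varkappa}$, with $\varkappa>0$, to each token. The branches $\Phi_\ell$ are arbitrary smooth maps. This covers causal softmax attention and SwiGLU blocks with any weights.

The pooled output $G(X_0)=\sum_{\ell,i}a_{\ell i}X_{\ell,i}$ is a fixed convex combination of token states, and we write $\bar h=\sum_{\ell,i}a_{\ell i}H_i$. Set $F=G/\|G\|$, with a fixed unit value where $G=0$. The steered representation is $f_v=F(H+Uv)$.

### 2.2 Learning the Steering Vector

Write
$$m_c(v)=\mathbb E_cf_v=A_c(v)\mu_c(v),\qquad A_c=\|m_c\|,\qquad w(v)=\mu_1(v)-\mu_0(v).$$
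The unit vector $\mu_c$ is the class prototype, and $A_c$ is the mean resultant length. The detector thresholds $w\cdot f_v$. We call $v$ a *collapse point* if $w(v)=0$.

With the logistic function $\sigma$ and inverse temperature $\beta>0$, the objective of [1] is
$$\mathcal L(v,w)=\pi_1\mathbb E_1\log\sigma(\beta w\cdot f_v)+\pi_0\mathbb E_0\log\sigma(-\beta w\cdot f_v).$$
It is trained by the recursion
$$v_{k+1}=v_k+\eta\nabla_v\mathcal L_k(v_k,\hat\mu_{1,k}-\hat\mu_{0,k}),\qquad \hat\mu_{c,k+1}=\frac{(1-\rho)\hat\mu_{c,k}+\rho\bar z_{c,k}}{\|(1-\rho)\hat\mu_{c,k}+\rho\bar z_{c,k}\|}.\tag{1}$$
We obtain $\mathcal L_k$ and $\bar z_{c,k}$ from $\mathcal L$ and $m_c(v_k)$ by replacing each $\mathbb E_c$ with an average over a fixed number of fresh class-$c$ samples. In the regime $\eta\ll\rho\ll1$ of [1], the two-timescale limit [13] is the *steering flow*
$$\dot v=\Psi(v):=\nabla_v\mathcal L(v,w)\big|_{w=w(v)}.\tag{2}$$

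We work at *regular* points. These are points where $m_0,m_1\ne0$ and one of two conditions holds:

- (a) near the point, $f_v$ is $C^2$ in $v$, with derivatives bounded uniformly over the data;
- (b) each class has a smooth density $p_c$ with integrable derivatives.

At such points $\Psi$ is locally Lipschitz. Our collapse proofs verify that trajectories remain regular.

## 3 Theoretical Analysis

We first decompose the drift, and then treat the balanced and imbalanced cases. Appendix A contains the proofs.

**Decomposition of the Drift.** Let $b_c=\pi_cA_c$ and $\bar\mu=(\mu_0+\mu_1)/2$. Let $\Gamma=\max_c\mathbb E_c\|D_vf_v\|$ whenever differentiation under the expectation is valid. Under (b), one may instead take $\Gamma=\max_c\int\|U^\top\nabla p_c\|$.

**Proposition 3.1.** *At every regular point,*
$$\Psi=\underbrace{\frac\beta8(b_0+b_1)\nabla\|w\|^2}_{\text{Separation}}+\underbrace{\frac\beta2(b_1-b_0)D\bar\mu^\top w}_{\text{Common Motion}}+\mathcal R,\qquad \|\mathcal R\|\le\frac{\beta(1+\beta)}4\Gamma\|w\|^2.$$

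If $w$ and $Dw$ are of order $\varepsilon$, the first and last terms are $O(\varepsilon^2)$. The common motion is typically of order $|b_1-b_0|\varepsilon$, so it dominates when the signal is weak.

**Balanced Classes.** When the common motion vanishes, training behaves as intended.

**Theorem 3.2 (Amplification).**

*(i) Let $v_*$ be a regular collapse point at which $b_0=b_1$ and $Dw$ has rank $d-1$. Then $\frac d{dt}\|w\|^2\ge c_0\|w\|^2$ near $v_*$, for some $c_0>0$. In particular, no trajectory with $w\neq0$ converges to $v_*$.*

*(ii) Let $\pi_0=\pi_1$. Suppose that, on an open set of regular points with $0<\|w\|<2$, the class-$c$ law of $f_v$ is von Mises–Fisher (vMF), with density proportional to $\exp(\kappa\mu_c(v)\cdot z)$ for a fixed $\kappa>0$. Then, for every $\beta>0$,*
$$\Psi=a(\|w\|)\,\nabla\|w\|\qquad\text{for a function }a>0.$$
*Along the flow in this set, the power of the detector is nondecreasing at every false positive rate.*

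Part (i) suggests a safeguard: replace $\pi_c$ in the loss by weights proportional to $1/A_c$, held fixed during backpropagation. Then $b_0=b_1$ everywhere, and the same proof applies to any data.

**Collapse for Arbitrary Data.** The next result assumes nothing about the weights of the observer.

**Theorem 3.3 (Large Initializations).** *Suppose that $H$ is bounded and $\mathbb E_1\bar h\ne\mathbb E_0\bar h$. There is a constant $C$, independent of $\delta$, such that if $\delta\ne0$, every trajectory of (2) with $\|v(0)\|\ge C/|\delta|$ converges to a collapse point.*

Thus the initializations from which imbalanced training can avoid collapse form a bounded set. The theorem applies in particular to finite training sets.

**Collapse from Zero Initialization.** S2D starts at $v=0$. To analyze this case, we assume that authorship is encoded by a direction $\Delta\in\mathbb R^d\setminus\{0\}$.

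**Assumption 1 (Weak Linear Signal).** In class $c$,
$$H=H_0+\varepsilon(\xi_c+c\,U\Delta),$$
where $\|\xi_c\|\le1$ and $\xi_c$ is independent of $H_0$. Either $H_0$ is deterministic (the *concentrated* case), or it has a smooth, compactly supported density (the *diffuse* case). Put $\gamma=\|\mathbb E\xi_1-\mathbb E\xi_0\|$.

Define $g(v)=G(H_0+Uv)$ in the concentrated case and $g(v)=\mathbb EF(H_0+Uv)$ in the diffuse case.

**Assumption 2 (Nondegeneracy).** We have $g(0)\ne0$, and $Dg$ is invertible at every zero of $g$.

In the concentrated case, Sard's theorem shows that Assumption 2 holds after adding almost any constant bias to the pooled output.

**Theorem 3.4 (Erasure of the Signal).** *Under Assumptions 1 and 2, there are $c_0,C>0$, depending only on the observer, the law of $H_0$, $\Delta$ and $\beta$, with the following property. If $\delta\ne0$ and $\varepsilon/|\delta|+\gamma\le c_0$, then the solution of (2) with $v(0)=0$ exists for all time and is bounded. For every $T>0$,*
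$$\frac1T\int_0^T\|w(v(t))\|^2dt\le C\varepsilon^2\Bigg[\underbrace{\Big(\frac\varepsilon{|\delta|}+\gamma\Big)^2}_{\text{Surviving Signal}}+\underbrace{\frac1{\varepsilon|\delta|T}}_{\text{Transient}}\Bigg].$$

To interpret the bound, take $\gamma=0$ and put $\mu=g/\|g\|$ and $J=D\mu$. Before training, $w=\varepsilon J(0)\Delta+O(\varepsilon^2)$. In the long run, its root mean square is $O(\varepsilon^2/|\delta|)$.

The mechanism is as follows. To leading order, $\dot v$ is a positive multiple of $\delta J^\top J\Delta$. Hence $\delta\,\Delta\cdot v$ increases at a rate proportional to $\|J\Delta\|^2$, which measures the visible signal. A bounded trajectory must therefore spend most of its time where $\Delta$ is almost in the kernel of $J$. The main work is to show that the trajectory reaches neither infinity nor the zeros of $g$, where normalization would magnify the signal.

**Loss of Detection Power.** A small $\|w\|$ need not harm a calibrated test, since the score can be rescaled. The next result shows that the information itself is lost.

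**Corollary 3.5 (From Perfect Detection to Chance).** *In the concentrated case of Theorem 3.4, suppose that $DG(H_0+Uv)$ has rank $d$ for every $v$. Let test texts follow Assumption 1 with a common $C^1$ noise density $p$, supported in the unit ball. Let $\mathrm{TV}(v)$ be the total variation distance between the two test laws of $f_v$. After adjusting $c_0$ and $C$, which may now depend on $p$, the following hold.*

*(i) If $\|DF(H_0)U\Delta\|>2\|DF(H_0)\|$, the unsteered detector has AUROC $1$.*

*(ii) For every $T>0$,*
$$\frac1T\int_0^T\mathrm{TV}(v(t))\,dt\le C\Big(\frac\varepsilon{|\delta|}+\gamma+\frac1{\sqrt{\varepsilon|\delta|T}}\Big).$$

*(iii) Run (1) from $v_0=0$ with $\hat\mu_{c,0}\cdot\mu_c(0)\ge1/2$. As $\rho\to0$ and $\eta/\rho\to0$, the average of $\mathbb E\,\mathrm{TV}(v_k)$ over $k<T/\eta$ satisfies the bound in (ii) up to $o(1)$.*

Every level-$\alpha$ test based on $f_v$ has power at most $\alpha+\mathrm{TV}(v)$. No recalibration or nonlinear probe can therefore undo the damage. If the training set has $n_c$ independent texts from each test law, then $\mathbb E\gamma^2\le1/n_0+1/n_1$, so more training data strengthen the bound on erasure.

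The rank condition is automatic when $L=0$. For $n\ge2$, it asks a $d$-parameter family of matrices to avoid a set of codimension $(n-1)d+1>d$.

**Remark 3.6 (Role of the Stop-Gradient).** Identity (3) below gives $\mathcal L(v,w(v))+\log2\le\beta\|w(v)\|^2/4$. In the concentrated case, equality holds at $v=0$ up to a factor $1-O(\varepsilon^2)$, because $A_c=1-O(\varepsilon^2)$ and $w\cdot f_0=w\cdot(f_0-\bar\mu)=O(\varepsilon\|w\|)$. Any procedure that never decreases $\mathcal L(v,w(v))$ therefore keeps $\|w\|\ge(1-O(\varepsilon^2))\|w(0)\|$. Gradient flow with backpropagation through the prototypes is such a procedure.

## 4 Last-Layer Steering

We now take $L=0$ and $n=1$, so that $f_v=(H+v)/\|H+v\|$. The class centers $h_0,h_1$ are unit vectors with $\varepsilon=\|h_1-h_0\|\in(0,2)$, and $v(0)=0$.

**A Sharp Threshold.** Without noise, the flow can be integrated.

**Theorem 4.1.** *Let $H=h_c$ in class $c$, and label the classes so that $\delta\ge0$. Put*
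$$\varepsilon_*=\delta\,\pi_0^{\pi_0/\delta}\pi_1^{-\pi_1/\delta},$$
*with $\varepsilon_*=0$ if $\delta=0$. Then $\|w(v(t))\|\to0$ if $\varepsilon\le\varepsilon_*$, and $\|w(v(t))\|\to2$ if $\varepsilon>\varepsilon_*$.*

The prototypes thus become either identical or antipodal. As $\delta\to0$, we have $\varepsilon_*\sim2\delta/\mathrm e$, so the condition $\varepsilon\le c_0|\delta|$ in Theorem 3.4 has the right order. The threshold is appreciable at moderate imbalance:

| Class ratio | 55:45 | 2:1 | 3:1 | 9:1 |
|---|---|---|---|---|
| Threshold $\varepsilon_*$ | 0.074 | 0.250 | 0.385 | 0.675 |
| Initial cosine above which collapse occurs | 0.997 | 0.969 | 0.926 | 0.772 |

**Equal Class Sizes.** Balance concerns $\pi_cA_c$, so training on pairs of texts, as in [1], does not ensure it.

**Theorem 4.2.** *Let $\pi_0=\pi_1$, and let $H\sim\mathcal N(h_c,s_c^2I/d)$ in class $c$, with positive $s_0\ne s_1$. There are $\varepsilon_0>0$ and $d_0$, depending only on $s_0,s_1,\beta$, such that the following holds for $\varepsilon\le\varepsilon_0$ and $d\ge d_0$. The unsteered detector with threshold zero errs on class $c$ with probability at most $\exp(-\varepsilon^2d/(8s_c^2))$. The flow converges to a collapse point, and the AUROC of the detector tends to $1/2$.*

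## 5 Discussion

The same update can amplify or erase a weak signal, according to whether the two classes exert equal pulls on the steering vector. Weighting class $c$ by $1/A_c$ equalizes these pulls and makes every nondegenerate collapse point repelling.

Our results have three limitations. First, they concern the gradient updates analyzed in [1]. The experiments there use AdamW, and we do not claim that those runs are in the collapse regime. Second, the constants in Theorem 3.4 depend on the observer, and we have not measured them on pretrained models. Third, Theorem 3.4 controls time averages, whereas convergence to exact collapse is proved only in Theorems 3.3, 4.1 and 4.2.

## A Omitted Theoretical Details and Proofs

The collapse proofs share one notion. Let $\mu$ be a $C^2$ map from a neighborhood of a compact set $K$ to the unit sphere, and put $J=D\mu$ and $q=J\Delta$. A curve is an **$\omega$-flow for $(\mu,\Delta)$** if, while it lies in $K$,
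$$v'=J^\top\tilde q+r,\qquad\|r\|\le\omega\|\tilde q\|,$$
for a $C^1$ field $\tilde q$ satisfying
$$\|\tilde q-q\|_{C^1(K)}\le\omega,\qquad|\mu\cdot\tilde q|\le\omega\|\tilde q\|.$$
We also write $S=\{u:1/2\le\|u\|\le2\}$. For an invertible matrix $M$, let $\mu_M(u)=Mu/\|Mu\|$ and $J_M=D\mu_M$. Lemmas A.1–A.3 are proved in Appendix A.8.

### A.1 Proof of Proposition 3.1

Since $\log\sigma(x)=x/2-\log\cosh(x/2)-\log2$,
$$\mathcal L(v,w)+\log2=\frac\beta2w\cdot(\pi_1m_1-\pi_0m_0)-\sum_c\pi_c\mathbb E_c\log\cosh\frac{\beta w\cdot f_v}2.\tag{3}$$
At $w=w(v)$, we have $\mu_1\cdot w=-\mu_0\cdot w=\|w\|^2/2$. Moreover,
$$Dm_c^\top w=A_cD\mu_c^\top w+(\mu_c\cdot w)\nabla A_c,$$
$$b_1D\mu_1-b_0D\mu_0=(b_1-b_0)D\bar\mu+\tfrac12(b_0+b_1)Dw.$$
Differentiating (3) with $w$ fixed gives the decomposition, with
$$\mathcal R=\frac\beta4\|w\|^2\sum_c\pi_c\nabla A_c-\sum_c\pi_c\nabla_v\mathbb E_c\log\cosh\frac{\beta w\cdot f_v}2.$$
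We have $\|\nabla A_c\|\le\|Dm_c\|\le\Gamma$. The last sum has norm at most $\beta^2\Gamma\|w\|^2/4$. This follows from $|\tanh x|\le|x|$ when we differentiate $f_v$, and from $\log\cosh x\le x^2/2$ when we differentiate the density. ∎

### A.2 Proof of Theorem 3.2

(i) At $v_*$, the range of $Dw$ lies in $\bar\mu^\perp$, and by the rank assumption it equals $\bar\mu^\perp$. Since $w(v)\perp\bar\mu(v)$, continuity gives $\|Dw^\top w\|\ge c_1\|w\|$ near $v_*$, for some $c_1>0$. By Proposition 3.1, as $v\to v_*$,
$$\frac d{dt}\|w\|^2=2(Dw^\top w)\cdot\Psi=\frac\beta2(b_0+b_1)\|Dw^\top w\|^2+o(\|w\|^2).$$
This proves the inequality. Collapse points are equilibria of a locally Lipschitz field, so they cannot be reached in finite time either.

(ii) Let $\hat w$ be a unit vector and let $Z\sim\mathrm{vMF}(\mu,\kappa)$. By rotation invariance, the law $\nu_s$ of $\hat w\cdot Z$ depends only on $s=\hat w\cdot\mu$. For $|s|<1$, write $\mu=\hat w\sin\phi+y\cos\phi$, where $y\perp\hat w$ is a unit vector and $|\phi|<\pi/2$. Put $\mu'=\partial_\phi\mu$.

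The reflection $Z^*=Z-2(\mu'\cdot Z)\mu'$ preserves the law of $Z$. Differentiating the density therefore gives, for bounded $\psi$,
$$\partial_\phi\mathbb E\psi(\hat w\cdot Z)=\kappa\,\mathbb E[\psi(\hat w\cdot Z)\,\mu'\cdot Z]=\frac\kappa2\mathbb E\big[(\psi(\hat w\cdot Z)-\psi(\hat w\cdot Z^*))\,\mu'\cdot Z\big].$$
Since $\hat w\cdot(Z-Z^*)=2(\mu'\cdot Z)\cos\phi$, this is nonnegative for nondecreasing $\psi$ and positive for strictly increasing $\psi$. Hence $\nu_s$ is stochastically increasing in $s$, and $Q(s,l)=\int\log\sigma(\beta lx)\,d\nu_s(x)$ satisfies $\partial_sQ>0$ for $l>0$.

With $\hat w=w/\|w\|$,
$$\mathcal L(v,w)=\tfrac12Q(\hat w\cdot\mu_1(v),\|w\|)+\tfrac12Q(-\hat w\cdot\mu_0(v),\|w\|).$$
At $w=w(v)$, both first arguments equal $s=\|w\|/2$. Thus $\Psi=\frac12\partial_sQ(s,\|w\|)\,Dw^\top\hat w$, where $Dw^\top\hat w=\nabla\|w\|$. In particular, $s$ is nondecreasing along the flow. The normalized score has law $\nu_{-s}$ under the null and $\nu_s$ under the alternative, so its power is nondecreasing at each level. ∎

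### A.3 Proof of Theorem 3.3

Put $\lambda=1/\|v(0)\|$, $u=\lambda v$ and $\Delta=\mathbb E_1\bar h-\mathbb E_0\bar h$. Then $\dot u=\lambda^2\nabla_u\mathcal L$, which is the steering flow in the parameter $u$ up to a constant time change.

By Lemma A.2, for small $\lambda$ all points of $S$ are regular, $\Gamma=O(1)$ in the parameter $u$, and
$$m_c=\mu_I+\lambda J_I(\mathbb E_c\bar h+\varphi)+O(\lambda^2)\quad\text{in }C^1(S).$$
The first-order term is orthogonal to $\mu_I$, so $A_c=1+O(\lambda^2)$ in $C^1(S)$. Hence $\mu_c=\mu_I+O(\lambda)$ and $w/\lambda=J_I\Delta+O(\lambda)$ in $C^1(S)$, and $b_1-b_0=\delta+O(\lambda^2)$.

If $\lambda/|\delta|$ is small, Lemma A.1 shows that the trajectory is an $O(\lambda/|\delta|)$-flow for $(\mu_I,\operatorname{sign}(\delta)\Delta)$. It starts on the unit sphere, so Lemma A.3 applies. ∎

### A.4 Proof of Theorem 3.4

Put $\mu=g/\|g\|$ and $\Delta'=\operatorname{sign}(\delta)\Delta$.

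**Step 1: Shells around the singularities.** By Lemma A.2, $g$ has no zeros outside some ball, and $\mu(Ru)\to\mu_I(u)$ in $C^2(S)$ as $R\to\infty$. By Assumption 2, the zeros are isolated, so there are finitely many, say $o_1,\dots,o_k$. Put $M_j=Dg(o_j)$. As $R\to0$, Taylor's theorem gives $g(o_j+Ru)/R\to M_ju$ in $C^2(S)$, and hence $\mu(o_j+Ru)\to\mu_{M_j}(u)$ in $C^2(S)$.

Set $o_0=0$ and $M_0=I$. Given a tolerance $\epsilon_1>0$, choose $R_0$ large and $R_1,\dots,R_k$ small so that
$$\|\mu(o_j+R_j\,\cdot)-\mu_{M_j}\|_{C^2(S)}\le\epsilon_1,\qquad0\le j\le k.$$
We also require the closed balls $\bar B(o_j,2R_j)$, $j\ge1$, to be disjoint, to avoid $0$, and to lie in $B(0,R_0/2)$. Let
$$K=\bar B(0,2R_0)\setminus\bigcup_{j\ge1}B(o_j,R_j/2).$$
This compact set contains $0$ and no zero of $g$.

**Step 2: Confinement.** Consider an $\omega$-flow for $(\mu,\Delta')$ on $K$. On the shell $o_j+R_jS$, use the coordinate $u=(v-o_j)/R_j$ and the field $R_j\tilde q$, and divide time by $R_j^3$. The curve becomes a $(C\epsilon_1+C'\omega)$-flow for $(\mu_{M_j},\Delta')$. Here $C$ depends only on $\|\Delta\|$, while $C'$ also depends on the radii.

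Choose $\epsilon_1$, then the radii, and then $\omega$, so that Lemma A.3 applies on every shell. A curve starting at $0$ cannot leave $K$ without meeting one of the spheres $\|v-o_j\|=R_j$. Once it does, that lemma keeps it in $\{3R_j/4\le\|v-o_j\|\le5R_j/4\}$. Thus it stays in $K$, at a positive distance from $\partial K$.

**Step 3: The steering flow is an $\omega$-flow.** Let $\bar F(x)=\mathbb EF(H_0+x)$. This map is smooth near $UK$. In the concentrated case this holds because $g\ne0$ on $K$, and in the diffuse case because $\bar F$ is a convolution with a smooth density.

Write $\bar F(Uv)=A(v)\mu(v)$, where $A$ is bounded below on $K$. For small $\varepsilon$, all points of $K$ are regular, and
$$m_c(v)=\bar F(Uv)+\varepsilon D\bar F(Uv)(\mathbb E\xi_c+cU\Delta)+O(\varepsilon^2)\quad\text{in }C^1(K).$$
Normalizing gives, again in $C^1(K)$,
$$A_c=A+O(\varepsilon),\qquad\mu_c=\mu+O(\varepsilon),\qquad w/\varepsilon=J\Delta+O(\varepsilon+\gamma).\tag{4}$$
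Also $\Gamma=O(1)$. For small $c_0$, the difference $b_1-b_0=\delta A+O(\varepsilon)$ has the sign and order of $\delta$. By Lemma A.1, the trajectory is an $\omega$-flow with
$$\omega=C(\varepsilon/|\delta|+\gamma),\qquad\|\tilde q\|=\|w\|/\varepsilon,\qquad C^{-1}\varepsilon|\delta|\le d\tau/dt\le C\varepsilon|\delta|.$$
By Step 2, it exists for all time and stays in $K$.

**Step 4: Integration.** Since $\Delta'\cdot J^\top\tilde q=(J\Delta')\cdot\tilde q$,
$$\frac d{d\tau}(\Delta'\cdot v)\ge\|\tilde q\|^2-(1+\|\Delta\|)\omega\|\tilde q\|\ge\tfrac12\|\tilde q\|^2-C\omega^2.$$
The function $\Delta'\cdot v$ is bounded on $K$, so $\int_0^{\tau(T)}\|\tilde q\|^2d\tau\le C+C\omega^2\tau(T)$. Returning to the time $t$ gives the claim. ∎

### A.5 Proof of Corollary 3.5

Here $q(v)=J(v)\Delta=DF(H_0+Uv)U\Delta$.

**Step 1: The initial detector.** By (4), a class-$c$ test text with noise $\xi$ has score
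$$w(0)\cdot F(H_0)+\varepsilon^2\big(c\|q(0)\|^2+q(0)\cdot DF(H_0)\xi+O(\varepsilon+\gamma)\big).$$
By hypothesis, $\|q(0)\|^2>2\|q(0)\|\|DF(H_0)\|$. For small $c_0$, every class-1 score therefore exceeds every class-0 score. This proves (i).

**Step 2: Total variation.** Near $H_0+UK$, the matrix $DF=(I-FF^\top)DG/\|G\|$ has constant rank $d-1$. Its pseudoinverse $DF^+$ is therefore smooth there. Fix $v\in K$. For $\|x\|\le2+\|U\Delta\|$, define
$$V(x)=(DF^+DF)(H_0+Uv+\varepsilon x)\,U\Delta.$$
Then $\|V\|\le C(\|q(v)\|+\varepsilon)$ and $|\operatorname{div}V|\le C\varepsilon$.

Let $\psi:\mathbb R^d\to[0,1]$ be smooth. Put $\phi(x)=\psi(F(H_0+Uv+\varepsilon x))$ and $p_s(x)=p(x-sU\Delta)$. Since $DF\,V=DF\,U\Delta$, we have $\nabla\phi\cdot U\Delta=\nabla\phi\cdot V$. Integration by parts gives, for $0\le s\le1$,
$$\Big|\frac d{ds}\int\phi\,p_s\Big|=\Big|\int(\nabla\phi\cdot V)p_s\Big|=\Big|\int\phi\operatorname{div}(Vp_s)\Big|\le\sup|\operatorname{div}V|+\sup\|V\|\int\|\nabla p\|.$$
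Integrating in $s$ and taking the supremum over $\psi$ yields
$$\mathrm{TV}(v)\le C(\|q(v)\|+\varepsilon)\le C'(\|w(v)\|/\varepsilon+\varepsilon+\gamma),\qquad v\in K.\tag{5}$$
Theorem 3.4 and the Cauchy–Schwarz inequality now give (ii).

**Step 3: Tracking of the prototypes.** Fix $\varepsilon$ and $T$. Stop (1) at its first exit time $k_*$ from $K$, and put $x_k=\hat\mu_{c,k}\cdot\mu_c(v_k)$. For $k<k_*$, Taylor expansion gives
$$x_{k+1}=x_k+\rho\,\mu_c(v_k)^\top(I-\hat\mu_{c,k}\hat\mu_{c,k}^\top)\bar z_{c,k}+O(\rho^2+\eta).$$
In the concentrated case, $\|\bar z_{c,k}-\mu_c(v_k)\|\le1/4$ for small $c_0$. The middle term is therefore at least $\rho/2$ when $|x_k|\le1/2$. Since increments are $O(\rho)$, we have $x_k\ge0$ throughout, once $\rho$ and $\eta/\rho$ are small.

The conditional mean of the middle term is $\rho A_c(1-x_k^2)\ge\rho(1-x_k)/2$. Iterating gives
$$\mathbb E\big[\|\hat\mu_{c,k}-\mu_c(v_k)\|^2\mathbf 1_{k<k_*}\big]=2\,\mathbb E[(1-x_k)\mathbf 1_{k<k_*}]\le(1-\rho/2)^k+C(\rho+\eta/\rho).$$

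**Step 4: Tracking of the flow.** For $k<k_*$, write $v_{k+1}=v_k+\eta(\Psi(v_k)+B_k+Z_k)$. Here $Z_k$ is a bounded martingale difference, and $\|B_k\|\le C\sum_c\|\hat\mu_{c,k}-\mu_c(v_k)\|$. By Step 3 and Doob's inequality,
$$\mathbb E\max_{k\le\min(k_*,T/\eta)}\Big\|\eta\sum_{i<k}(B_i+Z_i)\Big\|\le C\Big(\frac\eta\rho+T\sqrt{\rho+\frac\eta\rho}+\sqrt{\eta T}\Big)\longrightarrow0.$$
Since $\Psi$ is Lipschitz on $K$, the discrete Gronwall inequality shows that $\max_k\|v_k-v(k\eta)\|\to0$ in probability over the same range of $k$. The flow stays away from $\partial K$, so $\mathbb P(k_*\le T/\eta)\to0$. Now (iii) follows from (5), Theorem 3.4, the continuity of $w$, and $\mathrm{TV}\le1$. ∎

### A.6 Proof of Theorem 4.1

Put $r_c=\|h_c+v\|$ and $P_c=I-\mu_c\mu_c^\top$, and let $\theta$ be the angle between $\mu_0$ and $\mu_1$. With $k=\beta\sigma(-\beta(1-\cos\theta))>0$, the flow is
$$\dot v=k\Big(\frac{\pi_1P_1w}{r_1}-\frac{\pi_0P_0w}{r_0}\Big).$$
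Since $\mu_1\cdot P_0w=-\mu_0\cdot P_1w=\sin^2\theta$, we obtain $\dot r_1=-k\pi_0\sin^2\theta/r_0$ and $\dot r_0=-k\pi_1\sin^2\theta/r_1$. Define a clock by $\tau(0)=0$ and $\dot\tau=k\sin^2\theta/(r_0r_1)$. Then
$$r_1=\mathrm e^{-\pi_0\tau},\qquad r_0=\mathrm e^{-\pi_1\tau}.$$
The law of cosines gives
$$\|w\|^2=\frac{\varepsilon^2-(r_1-r_0)^2}{r_0r_1},\qquad4-\|w\|^2=\frac{(r_0+r_1)^2-\varepsilon^2}{r_0r_1}.$$
As $\sin^2\theta=\|w\|^2(4-\|w\|^2)/4$, the clock solves a smooth autonomous equation. It increases to the first value at which $r_1-r_0=\varepsilon$ or $r_0+r_1=\varepsilon$. This value is finite because $r_0+r_1$ decreases to zero as a function of $\tau$.

If $r_1-r_0=\varepsilon$ has a solution, then $r_0+r_1>\varepsilon$ at that solution and before it. Hence $\|w\|\to0$ exactly when $\max_{\tau\ge0}(\mathrm e^{-\pi_0\tau}-\mathrm e^{-\pi_1\tau})\ge\varepsilon$, and otherwise $\|w\|\to2$. For $\delta>0$, the maximum is attained at $\mathrm e^{\delta\tau}=\pi_1/\pi_0$ and equals $\varepsilon_*$. For $\delta=0$, it is zero. ∎

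### A.7 Proof of Theorem 4.2

Put $u=h_0+v$ and $\Delta=(h_1-h_0)/\varepsilon$, and take $\varepsilon\le1/4$. For $u\in S$, the vectors $z_c=u+c\varepsilon\Delta$ have norms in $[1/4,3]$.

By symmetry, $m_c$ is a multiple of $z_c/\|z_c\|$. By the law of large numbers, the multiplier converges to $\|z_c\|/\sqrt{\|z_c\|^2+s_c^2}$ as $d\to\infty$, uniformly in this range. For large $d$ and small $\varepsilon$, it follows that $\mu_c=\mu_I(u+c\varepsilon\Delta)$, and that $b_1-b_0$ has constant sign on $S$ with $|b_1-b_0|\ge b(s_0,s_1)>0$.

Let $\xi\sim\mathcal N(0,s_c^2I/d)$. The gradient of $x/\|x\|$ is locally integrable, so we may differentiate under the expectation. For $d\ge3$, Jensen's inequality and the superharmonicity of $\|x\|^{2-d}$ give
$$\mathbb E_c\|D_vf_v\|=\mathbb E\|z_c+\xi\|^{-1}\le\big(\mathbb E\|z_c+\xi\|^{2-d}\big)^{1/(d-2)}\le\|z_c\|^{-1}\le4.$$
The first three derivatives of $\mu_I$ on $\{\|u\|\ge1/4\}$ are bounded independently of $d$. Lemmas A.1 and A.3 therefore apply with dimension-free constants and $\gamma=0$. They show that $v(t)$ converges to a collapse point $v_\infty$.

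Let $y$ be any limit point of $w/\|w\|$. Since $w\perp\bar\mu$, the vector $y$ is orthogonal to both $h_0+v_\infty$ and $h_1+v_\infty$. Thus $y\cdot f_{v_\infty}$ has a continuous law, symmetric about zero, in each class. Its AUROC is $1/2$. By dominated convergence, the AUROC along the flow tends to $1/2$.

Finally, at $v=0$ the score has the sign of $(h_1-h_0)\cdot H$. In class $c$, this variable has law $\mathcal N((2c-1)\varepsilon^2/2,\ \varepsilon^2s_c^2/d)$. The Gaussian tail bound gives the stated error probability. ∎

### A.8 Useful Lemmas

**Lemma A.1 (Reduction).** *Let $K$ consist of regular points, and let $0<b\le1$. Suppose that, for one fixed choice of sign, on $K$,*
$$\|\mu_c-\mu\|_{C^1}\le C_1\varepsilon,\quad\|w/\varepsilon-J\Delta\|_{C^1}\le C_1(\varepsilon+\gamma),\quad\Gamma\le C_1,\quad\pm(b_1-b_0)\ge b.$$
*In the time $d\tau=\frac\beta2\varepsilon|b_1-b_0|\,dt$, the steering flow is an $\omega$-flow for $(\mu,\pm\Delta)$, with $\tilde q=\pm w/\varepsilon$ and $\omega=C(\varepsilon/b+\gamma)$. The constant $C$ depends only on $C_1$ and $\beta$.*

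*Proof.* We have $\|w\|,\|Dw\|\le2C_1\varepsilon$. Proposition 3.1 therefore gives $\Psi=\frac\beta2(b_1-b_0)J^\top w+O(\varepsilon\|w\|)$. Dividing by $d\tau/dt$ gives $v'=J^\top\tilde q+O(\varepsilon\|\tilde q\|/b)$. Finally, $|\mu\cdot w|=|(\mu-\bar\mu)\cdot w|\le C_1\varepsilon\|w\|$. ∎

**Lemma A.2 (Strong Steering).** *There is a smooth map $\varphi$ on $S$, independent of $H$, with the following property. Uniformly for $H$ in a bounded set, $G(H+Uu/\lambda)\neq0$ on $S$ for small $\lambda>0$, and*
$$F(H+Uu/\lambda)=\mu_I(u)+\lambda J_I(u)(\bar h+\varphi(u))+O(\lambda^2)\quad\text{in }C^2(S).$$

*Proof.* The rescaled states $Y_\ell=\lambda X_\ell$ satisfy
$$Y_0=Uu+\lambda H,\qquad Y_{\ell+1}=Y_\ell+\lambda\Phi_\ell(N_\lambda(Y_\ell)),$$
where $N_\lambda(y)=y/\sqrt{\|y\|^2/d+\varkappa\lambda^2}$ on each token. This map is smooth in $(y,\lambda)$ for $y\ne0$, including at $\lambda=0$.

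By induction, $Y_\ell$ extends smoothly in $(u,H,\lambda)$ to a neighborhood of $\lambda=0$. At $\lambda=0$,
$$Y_\ell=Uu,\qquad\partial_\lambda Y_\ell=H+\sum_{j<\ell}\Phi_j(N_0(Uu)).$$
Pooling gives $\lambda G=u+\lambda(\bar h+\varphi(u))+O(\lambda^2)$ in $C^2(S)$. Normalizing proves the claim. ∎

The last lemma uses the familiar fact that gradients of scale-invariant functions are tangent to spheres. The difficulty is that a small radial error could accumulate over infinite time. We exclude this by bounding the length of the trajectory.

**Lemma A.3 (Trapping).** *Let $M$ be invertible and $\Delta\ne0$. There is $\omega_0>0$, depending only on $\|M\|$, $\|M^{-1}\|$ and $\|\Delta\|$, with the following property. Every $\omega$-flow for $(\mu_M,\Delta)$ on $S$ with $\omega\le\omega_0$ and $\|u(0)\|=1$ stays in $\{3/4\le\|u\|\le5/4\}$ and converges to a zero of $\tilde q$.*

*Proof.* Take $\omega\le1/2$, and work up to the first exit from $S$. All constants depend only on the three stated norms.

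**Step 1: The linear observer.** Put $\nu=\mu_M(u)$ and $P=I-\nu\nu^\top$. Then
$$J_M=\frac{PM}{\|Mu\|},\qquad q=\frac{PM\Delta}{\|Mu\|},\qquad J_Mu=0.$$
Differentiating in a direction $h$ gives
$$Dq\,h=-\frac{(\nu\cdot M\Delta)PMh+(PM\Delta\cdot Mh)\nu+(\nu\cdot Mh)PM\Delta}{\|Mu\|^2}.$$
Let $\chi=\nu\cdot M\Delta/\|Mu\|$. Both $\chi$ and $\nabla\chi$ are bounded on $S$, and
$$Dq=-\chi J_M+O(\|q\|),\qquad\chi^2+\|q\|^2=\frac{\|M\Delta\|^2}{\|Mu\|^2}\ge c_1>0.\tag{6}$$

**Step 2: A Lyapunov function.** Let $\zeta=\|\tilde q(u)\|$. It is bounded, and $\|q\|\le\zeta+\omega$. Since $\|u'\|\le C\zeta$ and $D\tilde q$ is bounded, Gronwall's inequality shows that $\zeta$ vanishes either always or never. In the first case the curve is stationary and we are done.

In the second case, put $\hat q=\tilde q/\zeta$. The bound $|\nu\cdot\hat q|\le1/2$ gives $\|J_M^\top\hat q\|^2\ge c_2>0$. By (6),
$$\zeta'=\hat q\cdot D\tilde q\,u'=-\chi\|J_M^\top\hat q\|^2\zeta+O(\zeta(\zeta+\omega)).$$
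Also $|\chi'|\le C\zeta$ and $\chi^2\ge c_1-C(\zeta+\omega)$. Hence
$$(\chi\zeta)'\le-c_1c_2\zeta+C_2\zeta(\zeta+\omega).$$
On the other hand,
$$(\Delta\cdot u)'=q\cdot\tilde q+\Delta\cdot r\ge\zeta^2-C\omega\zeta.$$
For small $\omega_0$, the function $W=C_2\,\Delta\cdot u-\chi\zeta$ therefore satisfies
$$W'\ge(c_1c_2-C\omega)\zeta\ge\tfrac12c_1c_2\zeta.$$

**Step 3: Finite length.** Since $W$ is bounded on $S$, we have $\int\zeta\,d\tau\le C_3$. Since $J_Mu=0$, the derivative of $\|u\|$ has absolute value at most $\|r\|\le\omega\zeta$. Thus $\big|\|u\|-1\big|\le C_3\omega\le1/4$ for small $\omega_0$, and the curve never exits $S$. Its length is at most $C\int\zeta\,d\tau<\infty$, so it converges. The limit is a zero of $\tilde q$ because $\int_0^\infty\zeta\,d\tau$ is finite. ∎
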